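\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\Fbb{\mathbb{F}}
\def\Ebb{\mathbb{E}}
\def\Hscr{\mathcal{H}}
\def\Dsf{{\sf D}}
\def\Isf{{\sf I}}

\begin{document}
\title{Exact List-Decoding Capacity of Mixing Finite-Type Sources at Low Deletion and Insertion Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional matching bound of Kulkarni and Kiyavash is evaluated exactly, in the exponent, for constrained sources at low noise. For every mixing source defined by finitely many forbidden substrings, and every fraction $\tau$ of deletions below a positive threshold that depends on the source, the exponent is $\max_\lambda\log(\lambda^\tau/\rho(\lambda))$. Here $\rho$ solves a deformation of Shannon's determinant equation. This exponent is the capacity of the source for list decoding from adversarial deletions, and it is an upper bound on the rate of uniquely decodable codes. The same function $\rho$ gives the capacity for a small fraction of insertions.

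Both the fractional matching and the fractional transversal are built from the M\"obius function of the subsequence order restricted to the source. Their nonnegativity follows from an exponential bound on this function, obtained by counting cells in a polyhedral decomposition.

For run-length limited and homopolymer limited sources, $\rho$ is a root of an explicit polynomial. For binary strings without adjacent ones, the capacity for deletions is found in closed form for every $\tau$.
\end{abstract}

\section{Introduction}
An adversarial \emph{deletion channel} removes $s$ symbols of its choice from a string of length $n$ and does not reveal where they were. A set of strings corrects $s$ deletions if no two of its members can be reduced to the same output. In storage systems the strings cannot be chosen freely. Magnetic recording limits the distance between consecutive ones, and DNA storage limits the lengths of runs. The set $S$ of permitted strings is called a \emph{constrained source}.

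Kulkarni and Kiyavash~\cite{KK} observed that a code for $S$ is a matching in a hypergraph, so that its size is at most the fractional matching number $\nu^*$. They bounded $\nu^*$ by exhibiting a feasible point of the dual linear program, and worked out this bound for run-length limited sources and one deletion. The value of $\nu^*$ was left open. It matters for two reasons. It is the best bound that the hypergraph can give. Moreover, for $s=\lfloor\tau n\rfloor$, its exponent $R^\Dsf_S(\tau)$ is the largest rate at which codes in $S$ can be \emph{list decoded} from a fraction $\tau$ of deletions. This exponent is our subject.

Consider first the binary strings with no two adjacent ones. We show that for $0<\tau\le1/3$,
\begin{equation}\label{eq:golden}
\begin{split}
R^\Dsf_S(\tau)&=\tau\log(\rho^2+\rho-1)-\log\rho,\\
\rho&=\frac{2}{1-\tau+\sqrt{5-10\tau+\tau^2}},
\end{split}
\end{equation}
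and that the exponent is zero for larger $\tau$. Giving all strings of the source equal weight does not attain this value.

Our main result, Theorem~\ref{thm:main}, covers every mixing source of finite type, over any alphabet, provided that $\tau$ is below a positive threshold depending on the source. Shannon~\cite{Shannon} showed that the noiseless capacity is $-\log\rho$, where $\rho$ is the least positive root of $\det(I-\rho A)=0$ and $A$ is the transition matrix. We replace $\rho A$ by a matrix $T(\rho,\lambda)$ of the same size, whose entries are explicit convergent power series. The root becomes an analytic function $\rho(\lambda)$, and
\[
R^\Dsf_S(\tau)=\max_\lambda\,\log\frac{\lambda^\tau}{\rho(\lambda)}.
\]
This is an identity on an interval of values of $\tau$, with no error term. On the same interval the capacity for insertions is
\[
R^\Isf_S(\tau)=(1+\tau)\,R^\Dsf_S\Big(\frac{\tau}{1+\tau}\Big).
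\]

The results are obtained by asking that all constraints indexed by strings of $S$ be tight, in the primal and in the dual program, for all lengths at once. The two resulting systems are triangular and are solved by M\"obius inversion in $S$. The difficulty is that the solutions must be nonnegative, while no formula is known for the M\"obius function of a general source. Counting chains bounds it only by a factorial. We write it as a sum of Euler characteristics and obtain an exponential bound, which is enough for positivity. We then show that the constraints indexed by strings outside $S$ hold automatically.

\subsection{Related work}
The method of~\cite{KK} was developed for general channels by Fazeli, Vardy and Yaakobi~\cite{FVY} and by Cullina and Kiyavash~\cite{CK}. For unconstrained binary strings and a single deletion, Chee, Vu and Vu~\cite{CVV} determined $\nu^*$ up to an exponentially small relative error. They too invert a deletion operator and prove positivity by an induction along the string.

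The closest work for a constant fraction of errors also concerns unconstrained strings. Haeupler, Shahrasbi and Sudan~\cite{HSS} showed that random binary codes can be list decoded from deletions at rate $1-h(\tau)$, where $h$ is the binary entropy. Con, Doron and Ribeiro~\cite{CDR} proved that this is optimal up to $o(\tau)$ as $\tau\to0$, and found the exact binary capacity for insertions. Upper bounds for unique decoding were given by Yasunaga~\cite{Yasunaga} and Yang~\cite{Yang}. We know of no published exact capacity for a constrained source under adversarial deletions. For random substitutions with a constrained input, the leading terms of the capacity at low noise were found in~\cite{HM,JS}.

Several ingredients come from elsewhere. The M\"obius function of the unrestricted subsequence order is due to Bj\"orner~\cite{Bjorner}. Inverting a kernel and checking positivity at low noise is Gray's approach to rate distortion functions~\cite{Gray}. The positivity induction is the one familiar from the local lemma and from polymer models~\cite{SS}. The scan with counters in Lemma~\ref{lem:omega} adapts a device used to encode range top-$k$ queries~\cite{GN}. The connection between fractional packing and list decoding is classical~\cite{Elias}.

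\subsection{Organization}
Section~\ref{sec:pre} contains definitions and background. Section~\ref{sec:mobius} studies the M\"obius function of a source and defines $\rho$. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:rll} gives the explicit formulas for run-length constraints. Section~\ref{sec:num} lists some values and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
Let $\Fbb_q=\{0,\dots,q-1\}$, $q\ge2$. Logarithms are binary. We write $|x|$ for the length of a string $x$, $r(x)$ for its number of runs, and $y\preceq x$ if $y$ is a subsequence of $x$. A \emph{substring} is a contiguous subsequence. The sets of strings obtained from $x$ by $s$ deletions and by $s$ insertions are $D_s(x)$ and $I_s(x)$. We use the crude bound
\begin{equation}\label{eq:crude}
|I_j(x)|\le q^j\binom{|x|+j}{j}\le2^{|x|}(2q)^j .
\end{equation}

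\begin{definition}
Fix $m\ge1$ and a set of nonempty \emph{forbidden} strings of length at most $m$. The set $S$ of all strings with no forbidden substring, including the empty string, is a \emph{source of finite type}. Put $S_n=S\cap\Fbb_q^n$. For $u,v\in S_m$, let $A[u,v]=1$ if $v$ arises from $u$ by appending a symbol and dropping the first symbol, and let $A[u,v]=0$ otherwise. The source is \emph{mixing} if $|S_m|\ge2$ and some power of $A$ has only positive entries.
\end{definition}

Throughout, $S$ is a mixing source of finite type. By the Perron--Frobenius theorem, $|S_n|2^{-nH}$ has a positive limit, where $2^H>1$ is the spectral radius of $A$. Membership in $S$ is local: if $g_1,\dots,g_{r-1}$ have length at least $m$, then
\begin{equation}\label{eq:local}
g_0h_1g_1\cdots h_rg_r\in S\iff g_{i-1}h_ig_i\in S\ \text{ for all } i.
\end{equation}

\subsection{Background on hypergraphs}
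The hypergraph $\Hscr^\Dsf_{S,s,n}$ has vertex set $\Fbb_q^{n-s}$ and a hyperedge $D_s(x)$ for each $x\in S_n$. The hypergraph $\Hscr^\Isf_{S,s,n}$ has vertex set $\Fbb_q^{n+s}$ and hyperedges $I_s(x)$, $x\in S_n$. We assume $s\le n$.

A \emph{fractional matching} puts nonnegative weights on the hyperedges, with total at most $1$ at each vertex. Its largest possible weight is $\nu^*$. A \emph{fractional transversal} puts nonnegative weights on the vertices, with total at least $1$ in each hyperedge. Its weight is at least $\nu^*$. For $0<\tau<1$ let
\[
R^\Dsf_S(\tau)=\lim_{n\to\infty}\frac1n\log\nu^*\big(\Hscr^\Dsf_{S,\lfloor\tau n\rfloor,n}\big),
\]
and define $R^\Isf_S(\tau)$ likewise. Whenever we state the value of such a limit, its existence is part of the claim.

A set $C\subseteq S_n$ is an \emph{$L$-list code} if each vertex lies in the hyperedges of at most $L$ members of $C$. The case $L=1$ is unique decoding.

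\begin{lemma}\label{lem:list}
In either hypergraph, every $L$-list code has size at most $L\nu^*$. If $\epsilon>0$, $n>1/\epsilon$ and $L=\lceil2\epsilon^{-1}\log q\rceil$, there is an $L$-list code of size at least $2^{-\epsilon n}\nu^*/8$.
\end{lemma}
\begin{IEEEproof}
Weight $1/L$ on each codeword is a fractional matching. Conversely, let $z$ be an optimal fractional matching, and select each $x$ independently with probability $2^{-\epsilon n}z(x)$. The probability that some vertex is covered $L+1$ times is at most $q^{2n}2^{-\epsilon n(L+1)}<1/2$. Put $M=2^{-\epsilon n}\nu^*$. If $M\ge8$, Chebyshev's inequality shows that at least $M/2$ strings are selected with probability at least $1/2$. If $M<8$, one codeword suffices.
\end{IEEEproof}

Thus $R^\Dsf_S$ and $R^\Isf_S$ are the list-decoding capacities. Smaller rates are achievable with lists of constant size, and larger rates force lists of exponential size.

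\subsection{Background on M\"obius functions}
Let $\mu$ be the M\"obius function of the poset $(S,\preceq)$. Unless stated otherwise, sums over strings range over $S$. For $y\preceq x$ in $S$, both $\sum_{y\preceq w\preceq x}\mu(y,w)$ and $\sum_{y\preceq w\preceq x}\mu(w,x)$ equal $1$ if $y=x$ and $0$ otherwise. Hall's theorem~\cite[Prop.~3.8.5]{Stanley} states that $\mu(y,x)$ is the sum of $(-1)^k$ over all chains $y=x^0\prec\dots\prec x^k=x$ in $S$.

We also use the Euler characteristic $\chi$ of a finite union of relatively open convex polytopes~\cite[Ch.~5]{KR}. It is additive on disjoint unions and equals $(-1)^k$ on a relatively open convex polytope of dimension $k$. Hence it is multiplicative on Cartesian products.

\section{The M\"obius function of a constrained source}\label{sec:mobius}
All our weights come from the two functions
\begin{align*}
Q_t(x)&=\sum_{y\preceq x}\mu(y,x)\,t^{|x|-|y|},\\
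P_\lambda(y)&=\sum_{x\succeq y}\mu(y,x)\,\lambda^{|x|-|y|},
\end{align*}
defined on $S$. In this section we show that they are positive for small $t$ and $\lambda$, and we find their total weight on $S_n$.

\subsection{Expansion in clusters}
A \emph{marked string} is a pair $(x,Z)$, where $x$ is any string and $Z$ is a set of its positions. Deleting the marked symbols gives $x\setminus Z$. Extend a vector $\theta\in(0,1)^Z$ by zero to the unmarked positions. Call $\theta$ \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] For every $a\ge0$, the symbols at the positions $p$ with $\theta_p\le a$ form a string of $S$.
\item[(A2)] For every $p\in Z$, the first position $p'>p$ with $\theta_{p'}<\theta_p$, if there is one, satisfies $x_{p'}\ne x_p$.
\end{enumerate}
Admissibility depends only on the weak order that $\theta$ induces on $Z$. Let $\omega(x,Z)$ be the sum of $(-1)^k$ over the admissible weak orders, where $k$ is the number of classes. In particular $\omega(x,\emptyset)=1$ for $x\in S$, and $\omega(x,Z)=0$ unless both $x$ and $x\setminus Z$ lie in $S$. A weak order with $k$ classes corresponds to an open simplex of dimension $k$. Therefore $\omega(x,Z)$ is the Euler characteristic of the set of admissible vectors.

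Split $Z$ into \emph{clusters} $Z_1,\dots,Z_r$ by cutting wherever two successive marked positions have at least $m$ unmarked positions between them. Write $x=g_0c_1g_1\cdots c_rg_r$, where $c_i$ extends from the first to the last position of $Z_i$. Let $u_i$ be the last $m$ symbols of $g_{i-1}$ and $v_i$ the first $m$ symbols of $g_i$, taking the whole string when it is shorter.

\begin{lemma}\label{lem:omega}
The numbers $\omega$ have the following properties.
\begin{enumerate}
\item[(a)] $\mu(y,x)=\sum_{Z:\,x\setminus Z=y}\omega(x,Z)$ for $y\preceq x$ in $S$.
\item[(b)] If all $g_i\in S$, then $\omega(x,Z)=\prod_i\omega(u_ic_iv_i,Z_i)$.
\item[(c)] $|\omega(x,Z)|\le3^{(m+1)|Z|}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A subsequence has exactly one embedding in which every omitted symbol differs from the next retained symbol, namely the leftmost embedding. Given a chain $y=x^0\prec\dots\prec x^k=x$, embed each $x^{i-1}$ in $x^i$ in this way. Let the $i$th class consist of the positions of $x$ that belong to $x^i$ but not to $x^{i-1}$. Condition (A1) says that the chain lies in $S$, and (A2) says that the embeddings are leftmost. So chains of length $k$ correspond bijectively to sets $Z$ with $x\setminus Z=y$, together with an admissible weak order with $k$ classes. Now apply Hall's theorem.

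(b) By \eqref{eq:local}, condition (A1) holds for $x$ if and only if it holds for each $u_ic_iv_i$. The same is true of (A2), because for $p\in Z_i$ the position $p'$ lies in $c_iv_i$ whenever it exists. The admissible set is thus a Cartesian product.

(c) We decide admissibility with at most $(m+1)|Z|$ adaptive comparisons between coordinates of $\theta$, each with three possible outcomes. This suffices. Each sequence of outcomes that occurs defines a relatively open convex polytope, these polytopes are disjoint, and the admissible set is the union of some of them.

Process the marked positions from left to right. The \emph{count} of a processed position $p$ is the number of processed positions $p'>p$ with $\theta_{p'}\le\theta_p$. Call $p$ \emph{active} while its count is less than $m$. We maintain the weak order of the active positions. To process a new position $p'$, compare it with the active positions in nonincreasing order of $\theta$, breaking ties by position, and stop at the first $p$ with $\theta_p<\theta_{p'}$. This reveals the relation of $p'$ to every active position. For each $p'$, all comparisons but at most one raise the count of an active position. Hence there are at most $(m+1)|Z|$ comparisons.

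The outcomes decide (A2). For each $p\in Z$ they identify the first later position whose value is at most $\theta_p$, and tell whether the two values are equal. In case of equality we continue from that position.

Condition (A1) fails exactly when there are positions $p_1<\dots<p_j$ spelling a forbidden string such that, with $O=[p_1,p_j]\setminus\{p_1,\dots,p_j\}$,
\begin{equation}\label{eq:bottom}
\theta_p>\max_i\theta_{p_i}\quad\text{for all }p\in O.
\end{equation}
Fix such positions, so that $j\le m$. If $O$ is empty then \eqref{eq:bottom} holds, and if $O\not\subseteq Z$ it fails. Otherwise, consider the moment when exactly the marked positions up to $p_j$ have been processed. The last minimizer of $\theta$ in $O$ has count at most $j-1$, so it is active. If \eqref{eq:bottom} holds, each marked $p_i$ also has count at most $j-1$. Hence \eqref{eq:bottom} holds if and only if every marked $p_i$ is active and has a smaller value than every active position of $O$. The outcomes decide this.
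\end{IEEEproof}

\subsection{Positivity and feasibility}
Put $\eta_1=(6qm\,12^m)^{-1}$.

\begin{lemma}\label{lem:pos}
Let $0\le t,\lambda\le\eta_1$. Then the series $P_\lambda$ converges absolutely, $Q_t$ and $P_\lambda$ take values in $(0,1]$, and for all $x,y\in S$,
\begin{align}
\sum_{w\preceq x}t^{|x|-|w|}Q_t(w)&=1,\label{eq:Q}\\
\sum_{w\succeq y}\lambda^{|w|-|y|}P_\lambda(w)&=1.\label{eq:P}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $|y|=n$. By \eqref{eq:crude} and Lemma~\ref{lem:omega},
\[
\sum_{w,x:\ y\preceq w\preceq x}|\mu(w,x)|\lambda^{|x|-n}\le\sum_{j\ge0}4^n(4q\,3^{m+1}\lambda)^j<\infty .
\]
So the sums may be interchanged, and \eqref{eq:Q} and \eqref{eq:P} follow from the defining property of $\mu$. It remains to prove positivity, since the upper bound $1$ then follows from these identities.

By Lemma~\ref{lem:omega}(a), $Q_t(x)=\sum_Z\omega(x,Z)t^{|Z|}$. To a cluster with first position $p$ and last position $p'$ assign the interval $[p,p'+m]$. The sets $Z$ correspond to the families of clusters with disjoint intervals. By Lemma~\ref{lem:omega}(b), the term of $Z$ is a product of weights $a(\gamma)$, one for each cluster $\gamma$, and $a(\gamma)$ does not depend on the other clusters.

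Similarly, $P_\lambda(y)$ is the sum of $\omega(x,Z)\lambda^{|Z|}$ over all ways of inserting marked symbols into the gaps $1,\dots,n+1$ of $y$. To a cluster with first gap $p$ and last gap $p'$ assign the interval $[p,p'+m-1]$. We obtain a sum of the same form.

In both cases, a cluster with $j$ marks has an interval of length $\ell(\gamma)\le2mj$ and a weight of absolute value at most $(3^{m+1}\eta_1)^j$. At most $(qm)^j$ such clusters have intervals ending at a given point $i$. Therefore
\[
\sum_{\gamma\text{ ending at }i}|a(\gamma)|2^{\ell(\gamma)}\le\sum_{j\ge1}(qm\,4^m3^{m+1}\eta_1)^j=1.
\]
Let $\Xi_i$ be the sum restricted to families whose intervals lie in $[1,i]$. Then $\Xi_0=1$ and
\[
\Xi_i=\Xi_{i-1}+\sum_{\gamma\text{ ending at }i}a(\gamma)\,\Xi_{i-\ell(\gamma)}.
\]
We claim that $\Xi_i\ge\Xi_{i-1}/2>0$. If this holds below $i$, then $0<\Xi_{i-\ell}\le2^{\ell-1}\Xi_{i-1}$, and the last two displays give it for $i$. For large $i$, $\Xi_i$ is the full sum.
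\end{IEEEproof}

The channel may produce a string that violates the constraint. The next lemma takes care of these outputs.

\begin{lemma}\label{lem:outside}
Let $0\le t,\lambda\le\eta_1$. For $x,y\notin S$, the left sides of \eqref{eq:Q} and \eqref{eq:P}, still summed over $w\in S$, are at most $1$.
\end{lemma}
\begin{IEEEproof}
Every $w\in S$ below $x$ lies below a maximal such string $w'$. By Lemma~\ref{lem:pos}, the left side of \eqref{eq:Q} is at most $\sum_{w'}t^{|x|-|w'|}$. We count the maximal strings $w'=x\setminus Z$ with $|Z|=j\ge1$.

Call a position of $x$ \emph{bad} if it lies in an occurrence of a forbidden string. Each occurrence meets $Z$, so if such a $Z$ exists there are at most $2mj$ bad positions. Each cluster $Z_i$ contains a bad position. Otherwise $g_{i-1}c_ig_i\in S$, and by \eqref{eq:local} we could restore $Z_i$, contradicting maximality. Designate one bad position in each cluster. Then $Z$ is determined by three data:
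\begin{itemize}
\item the set of designated positions;
\item the ranks of the designated marks among the $j$ marks;
\item for each mark, the number of unmarked symbols before the next mark of its cluster, or the fact that it is last.
\end{itemize}
This leaves at most $(2(m+1)4^m)^j$ choices.

For \eqref{eq:P}, use the minimal strings $w'\in S$ above $y$, and write $y=w'\setminus Z$ with $|Z|=j$. Call a gap of $y$ bad if it is interior to an occurrence of a forbidden string. Each occurrence receives an insertion in an interior gap, so there are at most $2mj$ bad gaps. By minimality and \eqref{eq:local}, each cluster has a symbol in a bad gap. The same count applies, with a further factor $q^j$ for the inserted symbols.

Both sums are thus at most $\sum_{j\ge1}(2q(m+1)4^m\eta_1)^j\le1$.
\end{IEEEproof}

\subsection{The determinant equation}
For $u,v\in S_m$ define
\begin{equation}\label{eq:T}
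\begin{split}
T(\xi,\lambda)[u,v]&=\xi A[u,v]\\
&\quad+\sum_{(c,Z)}\omega(ucv,Z)\,\xi^{|c|-|Z|+m}\lambda^{|Z|}.
\end{split}
\end{equation}
The sum is over the marked strings $(c,Z)$ that have one cluster and that begin and end with a mark. At most $(mq^{m+1})^j$ of them have $j$ marks. So each coefficient of $\lambda^j$ is a finite sum, and by Lemma~\ref{lem:omega}(c) the series converges for $|\xi|\le1$ and small $|\lambda|$.

\begin{lemma}\label{lem:rho}
There are $0<\lambda_0<t_0\le\eta_1$ and an analytic function $\rho:[0,\lambda_0]\to(0,1)$ such that
\begin{equation}\label{eq:det}
\det\big(I-T(\rho(\lambda),\lambda)\big)=0,\qquad\rho(0)=2^{-H},
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] The map $\lambda\mapsto t=\lambda/\rho(\lambda)$ is an increasing bijection from $[0,\lambda_0]$ to $[0,t_0]$.
\item[(b)] For corresponding $\lambda$ and $t$, the quantities
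\[
\rho(\lambda)^n\sum_{y\in S_n}P_\lambda(y)\quad\text{and}\quad\rho(\lambda)^n\sum_{x\in S_n}Q_t(x)
\]
are bounded uniformly in $n$ and $\lambda$, and have positive limits as $n\to\infty$.
\item[(c)] $\rho(\lambda)>\rho(0)$ for $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\Phi(\xi,\lambda)=\sum\omega(x,Z)\xi^{|x|-|Z|}\lambda^{|Z|}$, summed over all marked strings. By Lemma~\ref{lem:omega}(a), the two sums in (b) are the coefficients of $\xi^n$ in $\Phi(\xi,\lambda)$ and in $\Phi(\xi,t\xi)$.

Cut a marked string after every position that ends a stretch of $m$ unmarked symbols, and record these $m$ symbols as the state. Between successive cuts there is either one unmarked symbol, or one cluster followed by $m$ unmarked symbols. These are the two kinds of terms in \eqref{eq:T}. The part before the first cut contains at most one cluster, and at most $2m$ symbols outside it. The same holds for the part after the last cut, and for a string with no cut. By Lemma~\ref{lem:omega}(b),
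\[
\Phi=b_0+b_1^\top(I-T)^{-1}b_2,
\]
where the scalar $b_0$ and the vectors $b_1,b_2$ account for these end parts. Like $T$, they are analytic for $|\xi|<1$ and small $|\lambda|$.

By the Perron--Frobenius theorem there is $\xi_1\in(2^{-H},1)$ such that $2^{-H}$ is the only zero of $\det(I-\xi A)$ in $|\xi|\le\xi_1$, and this zero is simple. By Rouch\'e's theorem, for small $|\lambda|$ the function $\det(I-T(\xi,\lambda))$ has exactly one zero $\rho(\lambda)$ in this disc. It is simple, analytic in $\lambda$, and real for real $\lambda$. By the residue theorem, the coefficient of $\xi^n$ in $\Phi(\xi,\lambda)$ is
\[
\alpha(\lambda)\rho(\lambda)^{-n}+O(\xi_1^{-n}),
\]
uniformly in small $\lambda$, with $\alpha$ continuous. At $\lambda=0$ the coefficient is $|S_n|$, so $\alpha(0)>0$.

The same argument applies to $\Phi(\xi,t\xi)$ and yields a zero $\tilde\rho(t)$. By uniqueness, $\tilde\rho(t)=\rho(\lambda)$ for $\lambda=t\tilde\rho(t)$. The map $t\mapsto t\tilde\rho(t)$ has positive derivative at $0$. Taking $t_0$ small and $\lambda_0=t_0\tilde\rho(t_0)$ proves (a) and (b).

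For (c), it suffices by (b) to show that $\sum_{x\in S_n}P_\lambda(x)=o(|S_n|)$. Choose $u\in S_m$ and $\ell$ with $A^\ell[u,u]\ge2$. Let $e\ne f$ be the strings appended along two closed walks of length $\ell$ at $u$. If $x\in S_n$ contains $u(ef)^M$ as a substring, then deleting one of the $M$ copies of $e$ gives $M$ distinct strings of $S_{n-\ell}$. Summing \eqref{eq:P} over $y\in S_{n-\ell}$ shows that these $x$ contribute at most $\lambda^{-\ell}|S_{n-\ell}|/M$. The other strings contribute at most $1$ each. There are $o(|S_n|)$ of them, because forbidding a further string of a mixing source lowers its entropy~\cite[Cor.~4.4.9]{LM}. Now let $M\to\infty$.
\end{IEEEproof}

\section{The capacity for a small fraction of deletions or insertions}\label{sec:main}
Identities \eqref{eq:Q} and \eqref{eq:P} mix all numbers of errors. The next lemma turns them into fractional transversals for a prescribed number $s$. Upper signs refer to deletions and lower signs to insertions.

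\begin{lemma}\label{lem:cover}
Let $0<\eta_0\le1$, and in the case of insertions let $\eta_0\le1/(4q)$. For $\eta\in[0,\eta_0]$ let $V_\eta:S\to[0,1]$ be continuous in $\eta$. Suppose that for every $x\in S$,
\[
\sum_{w}\eta^{\pm(|x|-|w|)}V_\eta(w)=1,
\]
where $w\in S$ ranges over the subsequences, respectively the supersequences, of $x$. Suppose also that
\[
\sum_{w\in S_\ell}V_\eta(w)\le K(\ell+1)^2\gamma(\eta)^\ell
\]
for all $\ell$ and $\eta$, with a constant $K$ and $1\le\gamma(\eta)\le q$. Put
\[
G(\tau)=\sup_{0<\eta\le\eta_0}\log\big(\eta^\tau\gamma(\eta)^{1\mp\tau}\big).
\]
Then for $0<\tau<1$ and $s=\lfloor\tau n\rfloor$, the corresponding hypergraph satisfies
\[
\limsup_{n\to\infty}\frac1n\log\nu^*\le\max\{G(\tau),\log\gamma(\eta_0)\}.
\]
\end{lemma}

The idea is to tune $\eta$ to each codeword, so that the expected number of errors is just below $s$. The proof is in the Appendix. We can now prove the main result.

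\begin{theorem}\label{thm:main}
Let $S$ be a mixing source of finite type, and let $\rho$ and $\lambda_0$ be as in Lemma~\ref{lem:rho}. There is $\tau_0>0$, depending on $S$, such that for $0<\tau\le\tau_0$,
\begin{align}
R^\Dsf_S(\tau)&=\max_{0<\lambda\le\lambda_0}\log\frac{\lambda^\tau}{\rho(\lambda)},\label{eq:RD}\\
R^\Isf_S(\tau)&=\max_{0<\lambda\le\lambda_0}\log\frac{\lambda^\tau}{\rho(\lambda)^{1+\tau}}.\label{eq:RI}
\end{align}
In particular, $R^\Isf_S(\tau)=(1+\tau)R^\Dsf_S(\tau/(1+\tau))$ in this range.
\end{theorem}
\begin{IEEEproof}
Let $s=\lfloor\tau n\rfloor$, $0<\lambda\le\lambda_0$ and $t=\lambda/\rho(\lambda)$. By Lemmas~\ref{lem:pos} and~\ref{lem:outside}, the weights $\lambda^sP_\lambda(x)$, $x\in S_n$, form a fractional matching of $\Hscr^\Dsf_{S,s,n}$. Likewise the weights $t^sQ_t(x)$, $x\in S_n$, form a fractional matching of $\Hscr^\Isf_{S,s,n}$. By Lemma~\ref{lem:rho}(b), their total weights are of order $\lambda^s\rho(\lambda)^{-n}$ and $\lambda^s\rho(\lambda)^{-n-s}$. This proves both lower bounds.

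For the upper bounds apply Lemma~\ref{lem:cover}. For deletions take $\eta=t$ and $V_\eta=Q_t$. For insertions take $\eta=\lambda$ and $V_\eta=P_\lambda$. In both cases the hypotheses hold with $\gamma=1/\rho(\lambda)$, by Lemmas~\ref{lem:pos} and~\ref{lem:rho}. Then $G(\tau)$ is the right side of \eqref{eq:RD}, respectively \eqref{eq:RI}, and $\log\gamma(\eta_0)=-\log\rho(\lambda_0)$. The latter is less than $H$ by Lemma~\ref{lem:rho}(c). The choice $\lambda=\tau$ shows that $\liminf_{\tau\to0}G(\tau)\ge H$. So $G(\tau)$ is the larger of the two terms for all small $\tau$.
\end{IEEEproof}

By Lemma~\ref{lem:list} with $L=1$, for $\tau\le\tau_0$ the right side of \eqref{eq:RD} bounds the asymptotic rate of codes for $S$ that correct $\lfloor\tau n\rfloor$ deletions. No fractional transversal of $\Hscr^\Dsf_{S,s,n}$ gives a smaller exponent.

\section{Explicit formulas for run-length constraints}\label{sec:rll}
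By \eqref{eq:P}, the numbers $\lambda^{|x|}P_\lambda(x)$ define a random string of $S$ that contains each $y\in S$ as a subsequence with probability exactly $\lambda^{|y|}$. To find $\rho$, it is enough to reproduce this property up to a constant factor.

\begin{lemma}\label{lem:identify}
Let $0<\lambda<\lambda_0$. Suppose that $X$ is a random string of $S$ and that, for some $c>0$,
\[
c\lambda^{|y|}\le\Pr[y\preceq X]\le\lambda^{|y|}\quad\text{for all }y\in S.
\]
Then the power series $\Ebb\,\zeta^{|X|}$ has radius of convergence $\rho(\lambda)/\lambda$.
\end{lemma}
\begin{IEEEproof}
For $0<t\le t_0$, identity \eqref{eq:Q} gives
\[
\Ebb\,t^{-|X|}=\sum_yt^{-|y|}Q_t(y)\Pr[y\preceq X].
\]
All terms are positive, so this is finite if and only if $\sum_n(\lambda/t)^n\sum_{y\in S_n}Q_t(y)$ is finite. Write $t=\lambda'/\rho(\lambda')$. By Lemma~\ref{lem:rho}(b), finiteness means $\lambda<\lambda'$, that is, $t>\lambda/\rho(\lambda)$.
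\end{IEEEproof}

For example, generate symbols independently, each letter with probability $\pi=\lambda/(1+(q-1)\lambda)$, and stop with probability $1-q\pi$ at each step. Call the result $X_{\rm free}$. A given letter appears before the stop with probability $\lambda$, so $\Pr[y\preceq X_{\rm free}]=\lambda^{|y|}$ for every $y$. With no forbidden strings we therefore get $\rho=(1+(q-1)\lambda)/q$. As a check, for $q=2$ this turns \eqref{eq:RD} into the random coding rate of~\cite{HSS} and \eqref{eq:RI} into the insertion capacity of~\cite{CDR}.

\subsection{The $(d,\infty)$ sources}
The \emph{$(d,k)$ source} consists of the binary strings in which successive ones are separated by at least $d$ zeros and no run of zeros is longer than $k$. The first and last runs may be short. For $1\le d<k\le\infty$ it is a mixing source of finite type.

Let $k=\infty$. For $0\le\lambda<1$, let $\rho_d(\lambda)$ be the root in $(\lambda,1)$ of
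\begin{equation}\label{eq:rhod}
\rho^d(\rho-\lambda)=(1-\rho)(1+\lambda+\dots+\lambda^d),
\end{equation}
and put $\rho_d(1)=1$. Comparing the monotonicity of the two sides shows that the root is unique, and that $\rho_d$ is continuous and strictly increasing. Define
\[
F_d(\tau)=\max_{0<\lambda\le1}\log\frac{\lambda^\tau}{\rho_d(\lambda)}.
\]

\begin{theorem}\label{thm:dinf}
Let $S$ be the $(d,\infty)$ source, $d\ge1$. For every $0<\tau<1$,
\[
\limsup_{n\to\infty}\frac1n\log\nu^*\big(\Hscr^\Dsf_{S,\lfloor\tau n\rfloor,n}\big)\le F_d(\tau).
\]
Moreover, $R^\Dsf_S(\tau)=F_d(\tau)$ whenever the maximum is attained at $\lambda=1$ or at a $\lambda$ with
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\lambda}{1+\lambda+\dots+\lambda^d}\le\frac{(d-1)^{d-1}}{d^d},
\end{equation}
where $0^0=1$. This is so for all $\tau$ if $d=1$, and for all sufficiently small $\tau$ if $d\ge2$.
\end{theorem}
\begin{IEEEproof}
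\emph{Upper bound.} Bj\"orner~\cite{Bjorner} proved that, in the order on all strings, $\mu(w,y)$ is $(-1)^{|y|-|w|}$ times the number of sets of runs of $y$ for which deleting the first symbol of each gives $w$. So for the unconstrained source $Q_t(y)=(1-t)^{r(y)}$, and M\"obius inversion gives, for every $t$,
\begin{equation}\label{eq:bj}
\sum_{y\in\Fbb_2^*:\ y\preceq x}t^{|x|-|y|}(1-t)^{r(y)}=1.
\end{equation}
For a binary string $y$, let $\bar y\in S$ be obtained by adding zeros between successive ones wherever there are fewer than $d$, until there are exactly $d$. For $x\in S$ we have $y\preceq x$ if and only if $\bar y\preceq x$. For $0\le t\le1$ and $w\in S$ put
\[
V_t(w)=\sum_{y\in\Fbb_2^*:\ \bar y=w}t^{|w|-|y|}(1-t)^{r(y)}\ge0 .
\]
By \eqref{eq:bj}, $\sum_{w\preceq x}t^{|x|-|w|}V_t(w)=1$ for all $x\in S$. In particular $V_t\le1$.

Let $t<1$. A string $y$ that contains a one consists of a prefix $0^a1$, a sequence of blocks $0^i1$, and a suffix $0^b$. A block with $i\ge1$ adds two runs. Hence the total weight of one block, with $\xi$ recording its length after padding, is
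\begin{align*}
\psi(\xi)&=t^d\xi^{d+1}+(1-t)^2\sum_{i\ge1}t^{\max(d-i,0)}\xi^{\max(i,d)+1}\\
&=(t\xi)^{d+1}+\frac{(1-t)(1-t\xi)\xi^{d+1}}{1-\xi}.
\end{align*}
There is a unique $\rho\in(0,1)$ with $\psi(\rho)=1$. With $\lambda=t\rho$, this equation is \eqref{eq:rhod}, so $\rho=\rho_d(\lambda)\ge\rho_d(0)>1/2$. The coefficients of $1/(1-\psi(\rho\xi))$ are renewal probabilities and are at most $1$. Summing over $a$ and $b$, and including the all-zero string, we get
\[
\sum_{w\in S_\ell}V_t(w)\le(\ell+1)^2\rho^{-\ell}.
\]
For $t=1$ only the empty string has nonzero weight, and this holds with $\rho=1$. Now apply Lemma~\ref{lem:cover} with $\eta_0=1$ and $\gamma=1/\rho$. Since $t^\tau\rho^{\tau-1}=\lambda^\tau/\rho$ and $\log\gamma(1)=0\le F_d(\tau)$, the upper bound follows.

\emph{Lower bound.} If the maximum is attained at $\lambda=1$, then $F_d(\tau)=0$, and $\nu^*\ge1$ suffices. So let $\lambda<1$ satisfy \eqref{eq:kappa}, and define
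\begin{equation}\label{eq:p}
p(\zeta)=\sum_{\ell\ge d}p_\ell\zeta^\ell=\frac{\kappa(\lambda\zeta)^d}{1-\lambda\zeta+\kappa(\lambda\zeta)^d}.
\end{equation}
Then $p_{d+j}=\kappa\lambda^{d+j}e_j$, where $e_0=1$, $e_j=0$ for $j<0$, and $e_j=e_{j-1}-\kappa e_{j-d}$ for $j\ge1$. If $d=1$, then $e_j=(1-\kappa)^j$. If $d\ge2$, induction and \eqref{eq:kappa} give $e_j\ge(1-1/d)e_{j-1}$. In both cases $0<e_j\le1$ for $j\ge0$. Also $p(1)=\lambda^{d+1}$.

Generate $X\in S$ by repeatedly appending a block $0^\ell1$ with probability $p_\ell$, and stopping with probability $1-\lambda^{d+1}$. The number of zeros of $X$ has generating function
\[
\frac{1-p(1)}{1-p(\zeta)}=1-\lambda^{d+1}+(1-\lambda)\sum_{j\ge d}\lambda^{j+1}\zeta^j .
\]
Therefore $\Pr[0^i1\preceq X]=\lambda^{\max(i,d)+1}$ for all $i\ge0$. The leftmost embedding of $0^i1$ ends at the end of a block, where the process starts afresh. So these probabilities multiply over the blocks of a string $y$ that ends in a one. If $y$ ends in a zero, then $y\preceq X$ is equivalent to $y1\preceq X$. It follows that
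\begin{equation}\label{eq:sandwich}
\begin{aligned}
\Pr[y\preceq X]&\le\lambda^{|y|}&&\text{for all binary }y,\\
\Pr[y\preceq X]&\ge\lambda^{|y|+2d+1}&&\text{for }y\in S.
\end{aligned}
\end{equation}
Thus the weights $\lambda^{s-n}\Pr[X=x]$, $x\in S_n$, form a fractional matching.

At $\zeta=\rho_d(\lambda)/\lambda$, equation \eqref{eq:rhod} says that $\zeta p(\zeta)=1$. So the numbers $p_\ell\zeta^{\ell+1}$ form a distribution of block lengths. It is aperiodic, and it has finite mean because $\lambda\zeta<1$. By the renewal theorem, $\zeta^n\Pr[|X|=n]$ has a positive limit. The weight of the fractional matching is therefore of order $\lambda^s\rho_d(\lambda)^{-n}$.

Finally, \eqref{eq:kappa} always holds for $d=1$, and it holds for small $\lambda$ when $d\ge2$. As $\tau\to0$ we have $F_d(\tau)\to-\log\rho_d(0)$. Since $\rho_d$ is strictly increasing, the maximizers tend to $0$.
\end{IEEEproof}

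\begin{corollary}\label{cor:golden}
For the $(1,\infty)$ source, $R^\Dsf_S(\tau)$ is given by \eqref{eq:golden} for $0<\tau\le1/3$, and is zero for $1/3\le\tau<1$.
\end{corollary}
\begin{IEEEproof}
For $d=1$, equation \eqref{eq:rhod} reads $\lambda=\rho^2+\rho-1$. The derivative of $\tau\log\lambda-\log\rho$ with respect to $\rho$ has the sign of $1-(1-\tau)\rho-(1-2\tau)\rho^2$. For $\tau\le1/3$ this expression decreases in $\rho$ and vanishes at the value in \eqref{eq:golden}. For $\tau\ge1/3$ it is nonnegative up to $\rho=1$.
\end{IEEEproof}

\subsection{Sources with bounded runs}
The \emph{homopolymer limited source} with parameter $k\ge1$ consists of the $q$-ary strings whose runs all have length at most $k$. It is mixing unless $(q,k)=(2,1)$.

\begin{theorem}\label{thm:bounded}
For the following sources and all sufficiently small $\lambda>0$, the function in Theorem~\ref{thm:main} is $\rho(\lambda)=\lambda\zeta$, where $\zeta$ is the positive root of the stated polynomial equation.
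\begin{enumerate}
\item[(a)] For the $(d,k)$ source with $1\le d<k<\infty$, and $p_\ell$ as in \eqref{eq:p},
\[
\sum_{\ell=d}^{k-1}p_\ell\zeta^{\ell+1}+\Big(\lambda^{d+1}-\sum_{\ell=d}^{k-1}p_\ell\Big)\zeta^{k+1}=1 .
\]
\item[(b)] For the homopolymer limited source with $(q,k)\ne(2,1)$, and $\pi=\lambda/(1+(q-1)\lambda)$,
\[
\sum_{\ell=1}^{k-1}(\pi\zeta)^\ell+\frac{(\pi\zeta)^k}{1-\pi}=\frac1{q-1}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a), take the string $X$ from the proof of Theorem~\ref{thm:dinf}. For (b), take $X_{\rm free}$. In both cases shorten every run longer than $k$ to length $k$, and call the result $X'\in S$. An embedding of a string $y\in S$ uses at most $k$ symbols of any run, so the shortening does not change whether $y$ is a subsequence. Hence Lemma~\ref{lem:identify} applies to $X'$, by \eqref{eq:sandwich} in case (a).

Let $\phi(\zeta)$ be the left side of the stated equation. In case (a), $\Ebb\,\zeta^{|X'|}=(1-\lambda^{d+1})/(1-\phi)$. In case (b), decomposing into runs gives
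\[
\Ebb\,\zeta^{|X'|}=(1-q\pi)\Big(1+\frac{q\phi}{1-(q-1)\phi}\Big).
\]
Since $\phi$ has nonnegative coefficients, the radius of convergence is the stated root.
\end{IEEEproof}

\section{Numerical results}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:golden} and compares it with fractional matchings that give all strings equal weight. In the $(1,\infty)$ source the string $0^{n-s}$ has at least $\binom{n-s+1}{s}$ supersequences of length $n$. The exponent of such a matching is therefore at most
\[
U(\tau)=H-(1-\tau)\,h\Big(\frac{\tau}{1-\tau}\Big),\qquad H\approx0.694 .
\]
At $\tau=0.2$ the capacity is nearly twice this value.

\begin{table}[h]
\centering
\caption{The $(1,\infty)$ source, in bits per symbol}\label{tab}
\begin{tabular}{c|cccc}
$\tau$ & $0.01$ & $0.05$ & $0.10$ & $0.20$\\ \hline
$U(\tau)$ & $0.614$ & $0.412$ & $0.241$ & $0.045$\\
$R^\Dsf_S(\tau)$ & $0.618$ & $0.432$ & $0.276$ & $0.086$
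\end{tabular}
\end{table}

For $d=2$, condition \eqref{eq:kappa} is $\lambda\le(3-\sqrt5)/2$. Numerically this corresponds to $\tau$ up to about $0.16$. None of these values is used in the proofs.

\section{Discussion}\label{sec:disc}
Our results have three limitations. First, they determine the fractional matching number. For unique decoding they give only an upper bound, and we do not claim that it is attained.

Second, the threshold $\tau_0$ that comes out of the general proof is very small, and we have not computed it. Theorem~\ref{thm:dinf} shows that the true range can be much larger. Our constructions do break down eventually. If $d\ge2$ and \eqref{eq:kappa} fails, the denominator in \eqref{eq:p} has no positive zero, so by Pringsheim's theorem some $p_\ell$ is negative. Where this happens at the maximizer and $F_d(\tau)>0$, we have only the upper bound.

Third, the finite type assumption is used throughout, by way of \eqref{eq:local}. Charge constraints, under which one deletion can affect the validity of distant symbols, are not covered.

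In summary, for every mixing source of finite type and every sufficiently small fraction of errors, the M\"obius function of the source solves both linear programs of the hypergraph method, up to subexponential factors. One analytic curve then gives the list-decoding capacities for deletions and for insertions.

\appendix[Proof of Lemma~\ref{lem:cover}]
Fix an integer $N>3/\tau$, let $n$ be large, and put $b=\lceil n/N\rceil$. Cut $x\in S_n$ into $b$ pieces of length at most $N$. Each piece lies in $S$. Independently replace each piece by a subsequence, respectively a supersequence, $w\in S$, chosen with probability $\eta^jV_\eta(w)$, where $j$ is the number of deleted or inserted symbols.

For each possible piece, the mean of $j$ is continuous in $\eta$ and vanishes at $\eta=0$, and the variance is bounded uniformly in $\eta$. This is clear for deletions. For insertions, \eqref{eq:crude} bounds the probability of the value $j$ by $2^{N-j}$, and dominated convergence applies. There are finitely many possible pieces. So there is a finite grid in $[0,\eta_0]$, independent of $n$ and containing both endpoints, such that each of these means changes by at most $1$ between neighbouring grid points.

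Let $J$ be the total number of errors. Its mean starts at $0$ and changes by at most $b$ between neighbouring grid points. Hence, for each $x$, either $s-2b\le\Ebb J\le s-b$ at some grid point, or $\Ebb J\le s-b$ at $\eta_0$. Call a pair $(\eta,j)$ \emph{relevant} if $\eta$ is a grid point and $s-3b\le j\le s$, or if $\eta=\eta_0$ and $0\le j\le s$. The variance of $J$ is $O(n)$, whereas $b\ge n/N$. By Chebyshev's inequality, for large $n$ every $x\in S_n$ has a grid point $\eta$ at which $(\eta,J)$ is relevant with probability at least $1/2$.

We now define the transversal. Take a relevant pair $(\eta,j)$ and a tuple $(w_1,\dots,w_b)\in S^b$ of total length $n\mp j$. Turn $w_1\cdots w_b$ into a vertex by deleting its last $s-j$ symbols, respectively appending $s-j$ zeros. Add the weight
\[
2\eta^j\prod_{i=1}^bV_\eta(w_i)
\]
to that vertex, and do this for all relevant pairs and all tuples. If a tuple arises from the pieces of $x$, then its vertex lies in the hyperedge of $x$, and the added weight is twice the probability of the tuple. So every hyperedge receives weight at least $1$.

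It remains to bound the total weight. There are $O(n)$ relevant pairs. For each, there are at most $\binom{2n+b}{b}\le(3(2N+1))^b$ vectors of lengths $(\ell_1,\dots,\ell_b)$. By the inequality of arithmetic and geometric means, $\prod_i(\ell_i+1)^2\le(2N+1)^{2b}$. Therefore
\[
\nu^*\le O(n)\,\big(3K(2N+1)^3\big)^b\max_{(\eta,j)\text{ relevant}}\eta^j\gamma(\eta)^{n\mp j}.
\]
In both cases $\eta\,\gamma(\eta)^{\mp1}\le1$, so the expression under the maximum does not increase with $j$. The maximum is thus at most the larger of $2^{nG((s-3b)/n)}$ and $\gamma(\eta_0)^n$. The function $G$ is finite and convex on $(0,1)$, hence continuous. It follows that $\limsup_n\frac1n\log\nu^*$ is at most
\[
\max\Big\{G\Big(\tau-\frac3N\Big),\log\gamma(\eta_0)\Big\}+\frac{\log(3K(2N+1)^3)}{N}.
\]
Letting $N\to\infty$ completes the proof. \hfill$\blacksquare$

\end{document}
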